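# NONPARAMETRIC REGRESSION FOR PANEL COUNT DATA WITH EVENT-TRIGGERED VISITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Panel counts are often recorded at visits whose timing responds to events that have not yet been reported. We study the additive nonparametric proportional mean model under such visits, without modelling that response. Suppose that $n$ subjects share a follow-up period, the counts have bounded fourth moments, and the baseline and regression functions have $r\ge2$ bounded derivatives. Let the events follow a mixed Poisson process with unspecified frailty. Let the visit intensity depend arbitrarily on the frailty and the unobserved past, subject to lying between $m$ and a fixed multiple of $m$. We construct a B-spline estimator of the regression function with $L_2$ error of order $n^{-r/(2r+1)}+e^{-cm}$. A lower bound shows that order $\log n$ visits per subject are necessary, as well as sufficient, for the optimal rate. With that many visits and $r\ge4$, we obtain root-$n$ asymptotically normal estimators of contrasts of the covariate effect. For non-Poisson processes with $r$ conditional derivatives, and visits that satisfy only an exponential waiting-time bound at scale $1/m$, the minimax rate is $n^{-r/(2r+1)}+m^{-r}$. The method weights each count increment by a feedback rule fixed at the preceding visit.

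**Key words and phrases:** Frailty, informative observation times, minimax rate, regression splines, stopping time.

## 1. Introduction

In follow-up studies of recurrent events, investigators often learn only how many events occurred between successive contacts. The times of these contacts are seldom under full control. In the childhood wheezing study analyzed by Zhao, Zhang, Zhao and Yu (2019), telephone calls were planned monthly for about five years, but their dates varied and some families could not be reached. A recent episode could make a family easier or harder to contact. The visit times would then depend on the very counts that they are about to reveal. We call such visits event-triggered.

Most theory for panel counts concerns visits that are non-informative given the covariates. Wellner and Zhang (2000, 2007) studied likelihood and pseudolikelihood estimators, and Lu, Zhang and Huang (2009) developed spline versions. Hua, Zhang and Tu (2014) addressed overdispersion with a gamma frailty. Sun et al. (2026) obtained robust inference with time-varying covariates. Zhao et al. (2019) allowed a nonparametric covariate effect, derived the rate $n^{-r/(2r+1)}$, and proposed a test of no effect.

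Informative visits have also received much attention. Huang, Wang and Zhang (2006) and Sun, Tong and He (2007) let visits and events share a frailty, given which they are independent. Lin, Scharfstein and Rosenheck (2004) used inverse-intensity weights for visits that depend on the observed past. Neither assumption lets an unreported event prompt a visit. Grüger, Kay and Schumacher (1991) identified this kind of self-selection as informative. It has since been handled by joint models for the two processes (Lange et al. (2015); Cook and Lawless (2021)), or by sensitivity analysis (Smith et al. (2022)).

These approaches leave open how much can be learned when the dependence is not specified. Ignoring it can be costly. With about $m$ visits per subject, the pseudolikelihood can have a bias of order $1/m$, so it needs polynomially many visits to retain its rate (Section 4).

In this article, we show that the unavoidable error is exponentially small in $m$, provided the events are mixed Poisson and the visit intensity is of order $m$. In that setting, order $\log n$ visits are necessary and sufficient for the rate of Zhao et al. (2019). For $r\ge4$ they also permit root-$n$ inference. The baseline, the frailty distribution and the visit rule are all unknown. We then find the minimax rate for a much larger class of event and visit processes, where the price of informative visits is $m^{-r}$.

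Several ingredients come from other fields.

- Predetermined instruments were used to remove multiplicative individual effects by Chamberlain (1992) and Wooldridge (1997). Duffie and Glynn (2004) used moment equations for Markov processes sampled at state-dependent times.
- Our feedback rule is related to noise shaping (Daubechies and DeVore (2003)). Its stability proof is a stochastic form of a small-gain argument for sampled-data control (Mirkin (2007)).
- The coercivity argument draws on temporal-difference learning (Tsitsiklis and Van Roy (1997)) and on upwind stabilization (Brooks and Hughes (1982)).

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2. Model and Feedback-Weighted B-spline Estimators

Each subject is followed on $[0,1]$. A filtration $(\mathcal F_t)$, satisfying the usual conditions, records the subject's full history, observed or not. The covariate $Z\in[0,1]^p$ is $\mathcal F_0$-measurable. Events and visits are counted by adapted counting processes $N$ and $V$, which may jump simultaneously. The visit times are $0<T_1<\dots<T_K\le1$, and we set $T_0=0$ and $T_{K+1}=1$. We observe $n\ge3$ independent copies of
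$$X=\big(Z,K,T_1,\dots,T_K,N(T_1),\dots,N(T_K)\big).$$
In particular, no count is taken at the end of follow-up unless a visit happens to occur then.

As in Zhao et al. (2019), the mean model is
$$E\{N(t)\mid Z\}=\Lambda_0(t)e^{\beta_0(Z)},\qquad \beta_0(z)=\sum_{l=1}^p\beta_{0l}(z_l).\tag{2.1}$$
We normalize by $\int_0^1\beta_{0l}=0$, and write $\mu(t)=EN(t)$.

Fix an integer $r\ge2$ and constants $C_0\ge4$, $\Gamma>1$ and $\tau\in(0,1)$. A number $m\ge1$ describes the frequency of visits. Their roles are specified in Section 3. Put
$$C_1=C_0e^{pC_0},\qquad C_2=2pC_0+\log(C_0/\tau)+1.$$
The estimators also use constants $\epsilon$, $A$ and $C_3$. These are chosen in the proofs and depend only on $(p,r,C_0,\Gamma,\tau)$. Let $\kappa=\epsilon m$ and $\gamma=\epsilon^2m$.

**Feedback weights.** For $t\in(T_j,T_{j+1}]$, write $\underline t=T_j$ and $\bar t=T_{j+1}$. Given weights $H_j$ determined at time $T_j$, let $H(t)=H_j$ on this interval, and define the observable statistic
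$$S(H)=\sum_{j=0}^{K-1}H_j\{N(T_{j+1})-N(T_j)\}.$$
The process $H$ is predictable, so martingale identities apply to it under every visit rule. The difficulty is that $H_j$ must be chosen before the length of its interval is known. We correct the resulting errors at later visits.

Call a Lipschitz function $L$ a *clock* if $L(0)=0$ and $1/(2C_1)\le L'\le2C_1$. Take a clock $L$, an order $k\in\{1,r-1\}$, a target $\phi(t)$ and preliminary weights $G_j$. Both are bounded. The target $\phi(t)$ may depend on the visit times before $t$, and $G_j$ may depend on $T_1,\dots,T_j$. Starting from $x(0)=0\in\mathbb R^k$, define
$$H_j=G_j-\sum_{l=1}^k\binom kl x_l(T_j),\qquad \dot x_1=\kappa L'(H-\phi),\qquad \dot x_l=\kappa L'x_{l-1}\quad(2\le l\le k).\tag{2.2}$$
For $k=1$, the correction is proportional to the accumulated error $\int_0^{T_j}(H-\phi)\,dL$.

For $\sigma\in(0,\tau]$, let
$$v(t)=e^{-\gamma(t-\sigma)_+},\qquad\omega=v^2,\qquad\langle\psi,h\rangle=\int_0^1\omega\psi h\,dt,\qquad\|h\|^2=\langle h,h\rangle.$$
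For continuous $\psi$ with $\psi(0)=0$, let $H^{L,\psi}$ be given by (2.2) with $k=1$ and
$$\phi(t)=\phi_\psi(t)=\int_t^1\omega\psi\,ds,\qquad G_j=\phi_\psi(T_j)-\frac Am(\omega\psi)(T_j).\tag{2.3}$$
These weights are linear in $\psi$.

Let $\mathcal S$ be the space of splines of order $r$ on $J$ equal subintervals of $[0,1]$ that vanish at zero. Let $\mathcal A$ be the space of additive splines on $[0,1]^p$ with the same order and knots, including the constants. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$.

**Step 1: the marginal mean.** Take $\sigma=\tau$ and $L_0(t)=t$. For subject $i$ of the first part, define $g_i\in\mathcal S$ and $L_i$ by
$$\langle g_i,\psi\rangle=S_i(H^{L_{i-1},\psi})-\langle L_{i-1},\psi\rangle\quad(\psi\in\mathcal S),\qquad L_i=\Pi\Big(L_{i-1}+\frac{4g_i}{i+1}\Big).$$
Here $\Pi$ is the projection, in $\|\cdot\|$, onto the closed convex set of clocks in $\mathcal S$. Put $\hat L=L_{n'}$.

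**Step 2: the regression function.** For subject $i$ of the second part, let $Y_i=S_i(H^{\hat L,\psi_0})$, where $\psi_0=\hat L/\|\hat L\|^2$. Start from $\zeta_0=0$, and define $g_i\in\mathcal A$ and $\zeta_i$ by
$$\int g_iu\,dz=\{Y_i-e^{\zeta_{i-1}(Z_i)}\}u(Z_i)\quad(u\in\mathcal A),\qquad \zeta_i=\Pi'\Big(\zeta_{i-1}+\frac{2C_0e^{C_2}g_i}{i+1}\Big).$$
Here $\Pi'$ is the $L_2$ projection onto $\{\zeta\in\mathcal A:\|\zeta\|_\infty\le C_2\}$. With $\hat\zeta=\zeta_{n'}$, the estimators are
$$\hat\beta=\hat\zeta-\int\hat\zeta\,dz,\qquad\hat\Lambda=\hat L\exp\Big(\int\hat\zeta\,dz\Big).$$

**Step 3: inference.** For a function $w$ with $|w|\le1$, consider the contrast
$$\Psi_w=\frac{\operatorname{cov}\{w(Z),e^{\beta_0(Z)}\}}{Ee^{\beta_0(Z)}}.$$
It is zero when the covariate has no effect. Take $L=\hat L$ from Step 1. For the rest of this step use $\sigma=\tau/2$, and put $\psi_0=L/\|L\|^2$.

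For $\psi,h\in\mathcal S$, let $\tilde H^{\psi,h}$ be given by (2.2) with $k=1$, clock $L$, $G=0$ and target $(H^{L,\psi}-\phi_\psi)h'/L'$. Define
$$W(\psi,h)=\langle\psi,h\rangle S(H^{L,\psi_0})+S(\tilde H^{\psi,h}).$$
Let $\hat I(\psi,h)$ be the average of $W(w(Z)\psi_0-\psi,h)$ over the second part of the sample. Let $\hat\psi$ be the minimum-norm solution of the convex problem
$$\min_{\psi\in\mathcal S,\ \|\psi\|\le C_3}\ \ \max_{h\in\mathcal S,\ \|h'\|_\infty\le1}|\hat I(\psi,h)|.\tag{2.4}$$
Finally, let $\hat\Psi_w$ and $\hat s^2$ be the sample mean and variance, over the third part, of
$$U=S(H^{L,\,w(Z)\psi_0-\hat\psi})+\langle\hat\psi,L\rangle-w(Z).$$

**Pseudo-counts.** For non-Poisson processes we use feedback of higher order. For $0<t\le\tau$, define $\tilde N(t)=S(H)$, where $H$ is given by (2.2) with
$$k=r-1,\qquad L(s)=s,\qquad\phi=1_{[0,t]},\qquad G_j=1\{T_j<t\}.\tag{2.5}$$

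## 3. Asymptotic Results

We use the following conditions.

**C1** Model (2.1) holds, and $Z$ has a density between $1/C_0$ and $C_0$. The functions $\Lambda_0$ and $\beta_{0l}$ are $r$ times continuously differentiable, with derivatives of orders $0,\dots,r$ bounded by $C_0$. Moreover, $\Lambda_0'\ge1/C_0$ and $E\{N(1)^4\mid Z\}\le C_0^4$.

**C2** The $(\mathcal F_t)$-intensity of $N$ is $\xi e^{\beta_0(Z)}\Lambda_0'(t)$, where $\xi\ge0$ is $\mathcal F_0$-measurable and $E(\xi\mid Z)=1$.

**C3** The process $V$ has an $(\mathcal F_t)$-intensity $\rho$ with $m\le\rho(t)\le\Gamma m$.

The last theorem replaces C2 and C3 by weaker conditions.

**C2′** There are adapted processes $a_0=N,a_1,\dots,a_r$, right-continuous with left limits, such that $a_{l-1}(t)-\int_0^ta_l\,ds$ is a martingale and $E\{a_l(t)^2\mid Z\}\le C_0^2$, for $1\le l\le r$ and all $t$.

**C3′** For each $t\in(0,1]$, $E\{e^{m(\bar t-t)/2}\mid\mathcal F_t\}\le2$.

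Let $\mathcal P_m$ be the class of laws satisfying C1–C3, and $\mathcal P_m'$ the class satisfying C1, C2′ and C3′. The constants $c,C,D>0$ depend only on $(p,r,C_0,\Gamma,\tau)$. We write $\|\cdot\|_{L_2}$ for the Lebesgue norm on $[0,1]^p$.

**Remark 1.** In C3, the intensity can be any predictable function of the covariates, the frailty, earlier visits, unreported events and other latent processes. No smoothness is required, $\Gamma$ can be any fixed number, and $m\le EK\le\Gamma m$. C2 lets the frailty distribution depend on $Z$. It does require that visits neither alter the event intensity nor anticipate events beyond what $\mathcal F_0$ reveals. C2′ asks that forecasts of $N$ be smooth given any history. It follows from C1 and C2, with a larger $C_0$. C3′ follows from C3, and also holds whenever all gaps are at most $1/m$.

**Theorem 1.** *Let $J=\lceil n^{1/(2r+1)}\rceil$. For every law in $\mathcal P_m$,*
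$$E\|\hat\beta-\beta_0\|_{L_2}^2+E\int_0^\tau(\hat\Lambda-\Lambda_0)^2dt\le C\{n^{-2r/(2r+1)}+e^{-cm}\}.$$

**Theorem 2.** *With the infimum taken over all estimators,*
$$\inf_{\tilde\beta}\sup_{\mathcal P_m}E\|\tilde\beta-\beta_0\|_{L_2}^2\ge c\Big\{n^{-2r/(2r+1)}+\frac{e^{-(1+\Gamma)m}}{(\log n)^2}\Big\}.$$
*The bound holds even if it is known that $\xi=1$ and $\Lambda_0(t)=t$.*

**Theorem 3.** *Let $r\ge4$ and $J=\lceil n^{2/15}\rceil$. Let $w$ be fixed, with $|w|\le1$, and not almost everywhere constant. There is a constant $D$ such that, along any sequence of laws in $\mathcal P_{m_n}$ with $m_n\ge D\log n$,*
$$\sqrt{n'}\,(\hat\Psi_w-\Psi_w)/\hat s\to_d N(0,1),$$
*and both $\hat s$ and $1/\hat s$ are bounded in probability.*

**Theorem 4.** *For every law in $\mathcal P'_m$ and every $t\in(0,\tau]$,*
$$E\{\tilde N(t)^2\mid Z\}\le C,\qquad|E\{\tilde N(t)-N(t)\mid Z\}|\le Cm^{-r}.\tag{3.1}$$
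*Moreover, uniformly in $n\ge3$ and $m\ge1$,*
$$\inf_{\tilde\beta}\sup_{\mathcal P'_m}E\|\tilde\beta-\beta_0\|_{L_2}^2\asymp n^{-2r/(2r+1)}+m^{-2r}.$$
*This rate is attained by Step 2 with $Y_i=\tilde N_i(\tau)$ and $J=\lceil n^{1/(2r+1)}\rceil$.*

**Remark 2.** By Theorem 1, the optimal rate holds over $\mathcal P_m$ once $m$ exceeds a large multiple of $\log n$. By Theorem 2, a squared risk of order $n^{-a}$, for any $a>0$, requires $m\ge\{a/(1+\Gamma)-o(1)\}\log n$. Theorem 3 gives an asymptotically valid test of $\beta_0=0$, whose power tends to one when $\sqrt n|\Psi_w|\to\infty$. Over the larger class of Theorem 4, the optimal rate requires $m$ of order at least $n^{1/(2r+1)}$, and that order suffices.

## 4. Examples

We first show the effect of ignoring event-triggered visits. Consider a group of subjects for whom $N$ is a unit Poisson process. Let the visit intensity be $\Gamma m$ while some event is unreported, and $m$ otherwise, with no common jumps. Even if the baseline $t$ is known, the pseudolikelihood estimates the group's rate by $\sum_{i,j}N_i(T_{ij})/\sum_{i,j}T_{ij}$.

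Let $O(t)$ indicate an unreported event. Put $\iota(t)=EO(t)$ and $y(t)=E[\{N(t)-t\}O(t)]$. The product rule gives
$$\iota'=1-(1+\Gamma m)\iota,\qquad y'=1-\iota-(1+\Gamma m)y,\qquad\iota(0)=y(0)=0.$$
As $m\to\infty$, it follows that
$$E\sum_j\{N(T_j)-T_j\}=(\Gamma-1)m\int_0^1y\,dt\to\frac{\Gamma-1}{\Gamma},\qquad E\sum_jT_j=\frac m2+O(1).$$
The large-sample bias is therefore $\{2+o(1)\}(\Gamma-1)/(\Gamma m)$. Comparison with a group that has the same event rate and independent visits produces a spurious covariate effect of this size. Both visit rules satisfy C3.

We next illustrate C2′, taking each process to have its stated dynamics with respect to $(\mathcal F_t)$. For a Cox process with a smooth random intensity $\lambda$, take $a_l=\lambda^{(l-1)}$. Suppose instead that $N$ counts selected transitions of a hidden time-homogeneous Markov chain $\Theta$, with bounded generator $\mathcal Q$ and event rate $\lambda(\Theta_t)$. Then $a_l(t)=(\mathcal Q^{l-1}\lambda)(\Theta_t)$. Thus C2′ allows flares and dependence on earlier events, and the intensity may jump.

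## 5. Discussion and Conclusions

Under C1–C3, dependence of visits on unreported events need not be modelled. Logarithmically many visits recover the optimal nonparametric rate and, for $r\ge4$, root-$n$ inference. The weights are fixed before the increments that they multiply, which preserves the martingale identities. Feedback then removes the dependence of the total weighted exposure on the visit rule, apart from an exponentially small error at the end of follow-up.

The results have limitations. They assume a common follow-up period with no dropout, and they estimate the baseline only on $[0,\tau]$. The tuning uses $m$, $r$ and the bounds in the conditions. The constants in the proofs are conservative, and no numerical study is reported. The order $\log n$ is sharp, but its constant is not determined. We make no claim of semiparametric efficiency in Theorem 3.

## Supplementary Materials

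### S1. Notation and standard facts

Write $E_0=E(\cdot\mid\mathcal F_0)$. For a random variable $Y$ and a process $y$, let
$$|Y|_q=(E_0|Y|^q)^{1/q},\qquad[y]_q=\Big(E_0\int_0^1|y/v|^qdt\Big)^{1/q},\qquad Ry(t)=\int_{\underline t}^ty\,ds.$$
Thus $[\omega h]_2=\|h\|$ for deterministic $h$. In (2.2), put
$$f=G-\phi,\qquad d(t)=x(t)-x(\underline t),$$
where $G(t)=G_j$ on $(T_j,T_{j+1}]$. By Gronwall's inequality, $x$ and $H$ are bounded for each fixed $m$, so their norms are finite. We always take $\epsilon\le1/4$. All bounds in Lemmas 1–3 are uniform in $\sigma\in(0,\tau]$ and in the clock.

Under C3, consider the conditional probability of no visit during a period of length $u$ within $[0,1]$ that starts at a stopping time. Its derivative in $u$ is at most $-m$ times itself, so it is at most $e^{-mu}$. This gives C3′. It also shows that $t-\underline t$ and $1-T_K$ given $\mathcal F_0$, and $T_{j+1}-T_j$ given $\mathcal F_{T_j}$, have tails bounded by $e^{-mu}$. For predictable $y_1$ and $y_2$, C3 and the Cauchy–Schwarz inequality give
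$$E_0\sum_{j=1}^K|y_1y_2|(T_j)=E_0\int_0^1|y_1y_2|\rho\,dt\le\Gamma m[\omega y_1]_2[y_2]_2.\tag{S.1}$$

Under C1 and C2, put $\theta=\xi e^{\beta_0(Z)}/Ee^{\beta_0(Z)}$. The compensator of $N$ is $\theta\mu$, and
$$E\theta=1,\qquad E(\theta\mid Z)\ge c,\qquad E(\theta^4\mid Z)\le C,\qquad 1/C_1\le\mu'\le C_1.$$
Given $\mathcal F_0$, the process $N$ is Poisson with mean function $\theta\mu$, by Watanabe's theorem (Brémaud (1981, Chap. II)). Splitting $N$ into its martingale and compensator gives, for predictable $y$,
$$E_0\Big(\int_0^1|y|\,dN\Big)^2\le C(1+\theta^2)[y]_2^2.\tag{S.2}$$

We use three facts about splines with equally spaced knots (Schumaker (2007, Chaps. 4 and 6)).

1. Each $u\in C^r[0,1]$ has an approximant $u_J$ of order $r$ with $\|(u-u_J)^{(l)}\|_\infty\le CJ^{l-r}\|u^{(r)}\|_\infty$ for $l=0,1$.
2. B-splines are nonnegative and sum to one. Each coefficient of a spline is bounded by a constant times the supremum of the spline's absolute value on the support of the corresponding B-spline.
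3. On each knot interval, a spline $u$ satisfies $\sup|u'|\le CJ^{3/2}(\int u^2)^{1/2}$.

### S2. Four lemmas

**Lemma 1 (stability).** *Assume C3′ and let $q\in\{2,4\}$. For all sufficiently small $\epsilon$, and every progressively measurable $y$,*
$$[Ry]_q\le Cm^{-1}[y]_q,\tag{S.3}$$
$$[x]_q+[H-\phi]_q+\epsilon^{-1}[d]_q\le C[f]_q,\qquad\Big|\sup_t\frac{|x(t)|}{v(t)}\Big|_q\le Cm^{1/q}[f]_q.\tag{S.4}$$
*These constants do not depend on $\epsilon$. For fixed $\epsilon$,*
$$v(1)+|v(T_K)|_4\le Ce^{-cm}.\tag{S.5}$$

*Proof.* Hölder's inequality gives
$$|Ry(t)|^q\le Cm^{1-q}\int_{\underline t}^te^{m(t-s)/4}|y(s)|^qds.$$
Since $q\gamma\le m/4$, we have $v(t)^{-q}\le v(s)^{-q}e^{m(t-s)/4}$. Also, $\underline t<s<t$ is equivalent to $s<t\le\bar s$. Hence
$$[Ry]_q^q\le Cm^{1-q}\int_0^1E_0\Big\{\Big|\frac{y(s)}{v(s)}\Big|^q\int_s^{\bar s}e^{m(t-s)/2}dt\Big\}ds.$$
By C3′, the inner integral has conditional mean at most $2/m$ given $\mathcal F_s$. This proves (S.3).

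Write $\ell(x)=\sum_l\binom klx_l$. Then $H-\phi=f+\ell(d)-\ell(x)$, so
$$\dot x=\kappa L'\big[Fx+e_1\{f+\ell(d)\}\big].$$
Here $e_1$ is the first unit vector, and $F$ is a companion matrix with characteristic polynomial $(s+1)^k$. Thus $|e^{uF}|\le Ce^{-u/2}$ for $u\ge0$. Since $\gamma=\epsilon\kappa$, variation of constants gives, for $\epsilon\le1/(8C_1)$,
$$\frac{|x(t)|}{v(t)}\le C\kappa\int_0^te^{-\kappa(t-s)/(8C_1)}\,\frac{|f(s)|+|d(s)|}{v(s)}\,ds.$$
Young's and Hölder's inequalities yield
$$[x]_q\le C([f]_q+[d]_q),\qquad\big|\sup|x|/v\big|_q\le C\kappa^{1/q}([f]_q+[d]_q).$$
Because $d=R\dot x$, (S.3) gives
$$[d]_q\le Cm^{-1}[\dot x]_q\le C\epsilon([f]_q+[d]_q).$$
For small $\epsilon$, the last term can be absorbed on the left. This proves (S.4).

Finally, let $\tau'=(1+\tau)/2$. Then $v(T_K)\le e^{-\gamma(1-\tau)/2}+1\{T_K<\tau'\}$. By C3′ at $\tau'$, the event $\{T_K<\tau'\}$ has conditional probability at most $2e^{-m(1-\tau)/4}$. Together with $v(1)\le e^{-\gamma(1-\tau)}$, this proves (S.5). ∎

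For a continuous function $h$ with $h(0)=0$, define
$$\Delta(H,h)=E_0\sum_{j=1}^Kh(T_j)(H_{j-1}-H_j),\qquad b_L(\psi,h)=\Delta(H^{L,\psi},h).$$
The form $b_L$ is bilinear and depends on the unknown visit rule. The next lemma shows that it is bounded and coercive under every rule satisfying C3.

**Lemma 2 (coercivity).** *Assume C3. The constants $A$ and $\epsilon$ can be chosen so that, for every clock $L$ and all continuous $\psi,h$ vanishing at zero,*
$$|b_L(\psi,h)|\le C\|\psi\|\|h\|,\qquad b_L(h,h)\ge\tfrac12\|h\|^2.\tag{S.6}$$
*For the choice (2.3), we also have*
$$\Big|\max_{0\le j\le K}\frac{|G_j|}{v(T_j)}\Big|_2+m[f]_2+m[H-\phi_\psi]_2+[H]_2\le C\|\psi\|.\tag{S.7}$$

*Proof.* Until $A\ge1$ and $\epsilon$ are chosen, constants do not depend on them. Since $\omega$ is nonincreasing,
$$|\phi_\psi(t)|\le v(t)\sqrt{1-t}\,\|\psi\|.\tag{S.8}$$
Let $y(t)=(\omega\psi)(\underline t)$, which vanishes on the first interval. Conditioning at each $T_j$ and using (S.1) gives
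$$[y]_2^2\le E_0\sum_{j=1}^K(\omega\psi^2)(T_j)\int_0^\infty e^{(2\gamma-m)u}du\le2\Gamma\|\psi\|^2.$$
Now $f=R(\omega\psi)-Ay/m$. Lemma 1 therefore gives
$$m[f]_2\le CA\|\psi\|,\qquad m[d]_2\le C\epsilon A\|\psi\|.\tag{S.9}$$
Bounding a maximum by a sum, (S.1) and (S.8) give
$$E_0\max_jG_j^2/\omega(T_j)\le2(1+A^2\Gamma/m)\|\psi\|^2.$$
Together with (S.4) and (S.8), these bounds prove (S.7) once $A$ is fixed.

By (2.2) and (2.3),
$$H_{j-1}-H_j=R(\omega\psi)(T_j)+\frac Am(\omega\psi-y)(T_j)+d(T_j).\tag{S.10}$$
Each of the three processes on the right is predictable, with $[\cdot]_2$-norm at most $CA\|\psi\|/m$. Thus (S.1) proves the first part of (S.6).

For the second part, take $\psi=h$ and write $b_L(h,h)=b_1+b_2+b_3$ according to (S.10). Put
$$h_j=h(T_j),\qquad\omega_j=\omega(T_j),\qquad\delta(t)=h(t)-h(\underline t),\qquad\mathcal E^2=E_0\int_0^1\omega\delta^2dt.$$

*The first term.* Substituting $h_j=h_{j-1}+\delta(T_j)$ gives
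$$b_1=\|h\|^2-E_0\int_0^1\omega h\delta\,dt+E_0\sum_{j=1}^K\delta(T_j)R(\omega h)(T_j)-E_0\{h_K\phi_h(T_K)\}.$$
By (S.1) and (S.3), the two middle terms have total absolute value at most $C'\mathcal E\|h\|$ for a constant $C'$, and
$$C'\mathcal E\|h\|\le\frac A2\mathcal E^2+\frac{C'^2}{2A}\|h\|^2.$$
By (S.8),
$$|h_K\phi_h(T_K)|\le\frac A{2m}\omega_Kh_K^2+\frac m{2A}(1-T_K)\|h\|^2.$$
Since $E_0(1-T_K)\le1/m$, we obtain
$$b_1\ge\Big(1-\frac{C'^2+1}{2A}\Big)\|h\|^2-\frac A2\mathcal E^2-\frac A{2m}E_0(\omega_Kh_K^2).$$

*The second term.* We use the identity
$$2h_j(\omega_jh_j-\omega_{j-1}h_{j-1})=\omega_{j-1}(h_j-h_{j-1})^2+(\omega_jh_j^2-\omega_{j-1}h_{j-1}^2)-(\omega_{j-1}-\omega_j)h_j^2.$$
Sum over $j$ and apply $E_0$. The first sum is at least $E_0\int\omega\delta^2\rho\,dt\ge m\mathcal E^2$. The second telescopes to $E_0(\omega_Kh_K^2)$. The sum that is subtracted is at most
$$\Gamma m\int_0^1\omega h^2\,E_0\{e^{2\gamma(t-\underline t)}-1\}\,dt\le\Gamma m\frac{2\gamma}{m-2\gamma}\|h\|^2\le4\Gamma m\epsilon^2\|h\|^2.$$
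Therefore
$$b_2\ge\frac A2\mathcal E^2+\frac A{2m}E_0(\omega_Kh_K^2)-2A\Gamma\epsilon^2\|h\|^2.$$

*The third term.* By (S.1) and (S.9), $|b_3|\le\Gamma m\|h\|[d]_2\le C\epsilon A\|h\|^2$.

Adding the three bounds gives
$$b_L(h,h)\ge\Big(1-\frac{C'^2+1}{2A}-C\epsilon A\Big)\|h\|^2.$$
Choose $A=2(C'^2+1)$, and then $\epsilon$ small enough that Lemma 1 holds and $C\epsilon A\le1/4$. ∎

From now on, $A$ and $\epsilon$ are fixed.

**Lemma 3 (mean identity).** *Assume C1–C3. Let $H$ be given by (2.2) with $k=1$, and put $\nu=\big|\max_j|G_j|/v(T_j)\big|_2+m[f]_2$. For Lipschitz $h$ with $h(0)=0$,*
$$E_0\int_0^1H\,dh=\Delta(H,h)+O(\nu\|h\|_\infty e^{-cm}).\tag{S.11}$$
*Moreover,*
$$E_0S(H)=\theta\Big\{E_0\int_0^1\phi\,dL+\Delta(H,\mu-L)\Big\}+O\{(1+\theta)\nu e^{-cm}\}.\tag{S.12}$$
*In particular,*
$$E_0S(H^{L,\psi})=\theta\{\langle\psi,L\rangle+b_L(\psi,\mu-L)\}+O\{(1+\theta)\|\psi\|e^{-cm}\},\tag{S.13}$$
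*and $E_0S(H^{L,\psi})^2\le C(1+\theta^2)\|\psi\|^2$.*

*Proof.* Let $H^*=\max_j|H_j|/v(T_j)$. By (S.4), $|H^*|_2\le C\nu$. Hölder's inequality and (S.5) give
$$E_0\big[|H_K|\{1+N(1)\}\big]\le|H^*|_2\,|v(T_K)|_4\,|1+N(1)|_4\le C(1+\theta)\nu e^{-cm}.$$
In the same way, $E_0|H_K|+E_0|x(1)|\le C\nu e^{-cm}$. Summation by parts gives
$$\int_0^1H\,dh=\sum_{j=1}^Kh(T_j)(H_{j-1}-H_j)+H_Kh(1),$$
which proves (S.11).

Next, $S(H)=\int_0^1H\,dN-H_K\{N(1)-N(T_K)\}$. Because $H$ is bounded and predictable,
$$E_0\int_0^1H\,dN=\theta E_0\int_0^1H\,dL+\theta E_0\int_0^1H\,d(\mu-L).$$
By (2.2), $\int_0^1H\,dL=\int_0^1\phi\,dL+x(1)/\kappa$. Applying (S.11) to $\mu-L$ proves (S.12). The remaining claims follow from $\int_0^1\phi_\psi\,dL=\langle\psi,L\rangle$, (S.7) and (S.2). ∎

The last lemma is a standard stochastic approximation bound; compare Nemirovski et al. (2009).

**Lemma 4.** *Let $\Pi$ be the projection onto a closed convex subset of a Euclidean space, and let $u_0$ and $u^*$ lie in that set. Let $u_i=\Pi[u_{i-1}+2g_i/\{\alpha(i+1)\}]$. Suppose that, conditionally on the past and with $e=u^*-u_{i-1}$,*
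$$E\langle g_i,e\rangle\ge\alpha\|e\|^2-\delta\|e\|,\qquad E\|g_i\|^2\le M.$$
*Then $E\|u_i-u^*\|^2\le(\delta^2+4M/i)/\alpha^2$.*

*Proof.* Let $s_i=E\|u_i-u^*\|^2$. Projection does not increase the distance to $u^*$, and $2\delta\|e\|\le\alpha\|e\|^2+\delta^2/\alpha$. Hence
$$s_i\le\frac{i-1}{i+1}s_{i-1}+\frac{2\delta^2}{\alpha^2(i+1)}+\frac{4M}{\alpha^2(i+1)^2}.$$
Multiply by $i(i+1)$ and sum. ∎

### S3. Proof of Theorem 1

The estimators are bounded, so we may assume that $n$ is large. There is then a clock $\mu_J\in\mathcal S$ with $\|\mu-\mu_J\|_\infty\le CJ^{-r}$.

In Step 1, condition on the earlier subjects and put $L=L_{i-1}$ and $e=\mu_J-L$. By (S.13), (S.6) and $E\theta=1$,
$$E\langle g_i,e\rangle=E\{\theta\,b_L(e,\mu-L)\}+O(e^{-cm}\|e\|)\ge\tfrac12\|e\|^2-C(J^{-r}+e^{-cm})\|e\|.$$
Summing the second-moment bound of Lemma 3 over an orthonormal basis of $\mathcal S$ gives $E\|g_i\|^2\le CJ$. Lemma 4, with $\alpha=1/2$, yields
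$$E\|\hat L-\mu\|^2\le C(J^{-2r}+J/n+e^{-cm}).\tag{S.14}$$

For Step 2, consider any responses that satisfy
$$E(Y^2\mid Z)\le C,\qquad|E(Y\mid Z)-e^{\zeta^*(Z)}|\le\delta,$$
where $\zeta^*-\beta_0$ is constant and $\|\zeta^*\|_\infty\le C_2-1$. Choose $\zeta^*_J\in\mathcal A$ with $\|\zeta_J^*-\zeta^*\|_\infty\le CJ^{-r}\le1$. For $e=\zeta^*_J-\zeta_{i-1}$, the density bounds and the mean value theorem give
$$E\big[\{Y-e^{\zeta_{i-1}(Z)}\}e(Z)\big]\ge\frac{\|e\|_{L_2}^2}{C_0e^{C_2}}-C(\delta+J^{-r})\|e\|_{L_2}.$$
Summing over an orthonormal basis of $\mathcal A$ gives $E\|g_i\|_{L_2}^2\le CJ$. By Lemma 4,
$$E\|\hat\zeta-\zeta^*\|_{L_2}^2\le C(\delta^2+J^{-2r}+J/n).\tag{S.15}$$

Now condition on $\hat L$. We have $\langle\psi_0,\hat L\rangle=1$ and $\|\psi_0\|\le C$. By Lemmas 2 and 3, the responses of Step 2 satisfy the requirements above with
$$\zeta^*=\beta_0-\log Ee^{\beta_0(Z)},\qquad\delta=C(\|\hat L-\mu\|+e^{-cm}).$$
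Finally, $\beta_0=\zeta^*-\int\zeta^*$, $\Lambda_0=\mu\exp(\int\zeta^*)$, and $\omega=1$ on $[0,\tau]$. The theorem follows from (S.14) and (S.15). ∎

### S4. Proof of Theorem 2

Throughout, $Z$ is uniform, $\xi=1$ and $\Lambda_0(t)=t$. Event rates are at most 2, so the moment bound in C1 holds. It suffices to prove the two terms of the bound separately.

**The sampling term.** Let the visits be an independent Poisson process of rate $m$. Take a nonzero smooth function $u$ supported in $(0,1)$ with $\int u=0$. For $J=\lceil n^{1/(2r+1)}\rceil$, consider
$$\beta_0(z)=cJ^{-r}\sum_{l=0}^{J-1}\pm u(Jz_1-l).$$
Changing one sign changes $\beta_0$ by a squared distance of order $J^{-2r-1}$. Even with continuous observation of $N$, the resulting Kullback–Leibler divergence between the samples is at most $Cc^2nJ^{-2r-1}$. Assouad's lemma (Tsybakov (2009, Chap. 2)) gives a risk of order at least $J^{-2r}$.

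**The visit term.** Let $\rho_0=(1+\Gamma)m/2$, $l_n=\lceil\log n\rceil+5$ and $\eta=c_*e^{-\rho_0}/l_n$, where $c_*\le1/2$ is chosen below.

Under $P^0$, the process $N$ is unit Poisson, and $V$ is an independent Poisson process of rate $\rho_0$. Under $P^1$, we take $\beta_0(z)=\eta(z_1-1/2)$. Given $Z$, the event rate is then $\lambda=e^{\beta_0(Z)}$, and $|\lambda-1|\le\eta$. We construct a visit rule under $P^1$ that hides this effect.

Let $\pi_l(a)=e^{-a}a^l/l!$ and $Q^0_l(u)=e^{-\rho_0u}\pi_l(u)$. Under $P^0$, the next gap and its count have joint density $\rho_0Q_l^0(u)$. Define $Q_l$ by
$$Q_l'=\lambda(Q_{l-1}-Q_l)-\rho_0Q_l^0,\qquad Q_l(0)=1\{l=0\},\qquad Q_{-1}=0.\tag{S.16}$$
Variation of constants, followed by integration by parts, gives
$$\begin{aligned}Q_l(u)&=\pi_l(\lambda u)-\int_0^u\rho_0e^{-\rho_0s}\pi_l\{s+\lambda(u-s)\}\,ds\\&=Q_l^0(u)+(\lambda-1)\int_0^ue^{-\rho_0s}\pi_l'\{s+\lambda(u-s)\}\,ds.\end{aligned}$$

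Let $0<u\le1$ and $l\le l_n$. The argument $a=s+\lambda(u-s)$ satisfies $|a/u-1|\le\eta$, and $\eta l_n\le1/2$. Thus $\pi_l(a)\le e\,\pi_l(u)$ and
$$|\pi_l'(a)|=\pi_l(a)|l/a-1|\le e\,\pi_l(u)(2l/u+1).$$
It follows that
$$\big|Q_l(u)/Q_l^0(u)-1\big|\le9\eta l_ne^{\rho_0}=9c_*.$$
Choose $c_*$, depending only on $\Gamma$, so that $\rho_0Q_l^0(u)/Q_l(u)\in[m,\Gamma m]$.

Under $P^1$, let $u=t-\underline t$ be the time since the last visit, and let $l=N(t-)-N(\underline t)$ be the number of unreported events. Define
$$\rho(t)=\begin{cases}\rho_0Q_l^0(u)/Q_l(u),&l\le l_n,\\ \rho_0,&l>l_n.\end{cases}$$
The pair $(N,V)$ with the bounded intensities $(\lambda,\rho)$ and no common jumps can be constructed by thinning. Its law belongs to $\mathcal P_m$.

After a visit, consider the probability of $l$ events and no visit during a further time $u$. For $l\le l_n$, its forward equations form a triangular system, and by (S.16) their unique solution is $Q_l(u)$. Hence the next gap and its count have density $\rho_0Q_l^0(u)$ for $l\le l_n$, exactly as under $P^0$.

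We can therefore couple the two records visit by visit. At each step, either both have the same next gap and the same count $l\le l_n$, or each record has no further visit or a count above $l_n$. The records thus agree unless one of them has $N(1)>l_n$.

A Poisson variable with mean at most 2 exceeds $l_n$ with probability at most $e^{2(e-1)-l_n}\le32e^{-l_n}$. The total variation distance between the two samples is therefore at most $64ne^{-l_n}<1/2$. The two regression functions are at squared distance $\eta^2/12$. Le Cam's two-point inequality gives a risk of order at least $\eta^2\asymp e^{-(1+\Gamma)m}/(\log n)^2$. ∎

### S5. Proof of Theorem 3

Choose $D$ so that all the terms $e^{-cm}$ below, and the square root of the one in (S.14), are $o(n^{-1/2})$. Since $r\ge4$, we also have $J^{-r}=o(n^{-1/2})$. By (S.14),
$$\|\mu-L\|=O_p(\sqrt{J/n})\tag{S.17}$$
for the norm with $\sigma=\tau$. The same bound follows for the $L_2[0,\tau]$ norm, and for the norm with $\sigma=\tau/2$ that we use from now on.

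Expectations below hold $L$ fixed. For continuous $h$ vanishing at zero, define
$$I(\psi,h)=E\{\theta\,b_L(w(Z)\psi_0-\psi,h)\}.$$
By (S.6), the bilinear form $E\{\theta b_L\}$ is nonsingular on $\mathcal S$. Hence some $\psi^*\in\mathcal S$ satisfies $I(\psi^*,h)=0$ for all $h\in\mathcal S$. Taking $h=\psi^*$ gives $\|\psi^*\|^2/2\le C\|\psi^*\|$. We choose $C_3$ so that this implies $\|\psi^*\|\le C_3$.

**Estimation of $I$.** Let $\psi,h\in\mathcal S$ with $\|h'\|_\infty\le1$. By (S.7), the target $\chi=(H^{L,\psi}-\phi_\psi)h'/L'$ satisfies $m[\chi]_2\le C\|\psi\|$.

The preliminary weights of $\tilde H=\tilde H^{\psi,h}$ are zero. Thus $\tilde H_{j-1}-\tilde H_j=\tilde d(T_j)$, where $\tilde d$ is the corresponding process $d$. By (S.1) and (S.4),
$$|\Delta(\tilde H,\mu-L)|\le C\|\psi\|\|\mu-L\|.$$
By (S.11),
$$E_0\int_0^1\chi\,dL=b_L(\psi,h)-\langle\psi,h\rangle+O(\|\psi\|e^{-cm}).$$
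Applying (S.12) to $\tilde H$, and (S.13) to $\psi_0$, gives
$$|E_0W(\psi,h)-\theta b_L(\psi,h)|\le C(1+\theta)\|\psi\|(\|\mu-L\|+e^{-cm}).\tag{S.18}$$
Also, $EW(\psi,h)^2\le C\|\psi\|^2$ by (S.2), (S.4) and Lemma 3.

Let $B_l$ be the B-splines of order $r-1$. Every $h$ in (2.4) is a combination of the $O(J)$ functions $\int_0^{\cdot}B_l$, with bounded coefficients. For each such function, expand $\psi$ in an orthonormal basis of $\mathcal S$. The Cauchy–Schwarz inequality shows that the supremum of $|\hat I-E\hat I|$ over $\|\psi\|\le C_3$ has mean at most $C\sqrt{J/n}$.

Summing over $l$ and using (S.17) and (S.18), we get $\sup|\hat I-I|=O_p(J^{3/2}n^{-1/2})$ over the sets in (2.4). Comparison of $\hat\psi$ with $\psi^*$ now gives
$$\sup_{h\in\mathcal S,\ \|h'\|_\infty\le1}|I(\hat\psi,h)|=O_p(J^{3/2}n^{-1/2}).\tag{S.19}$$

**Bias.** Condition on the first two parts of the sample. Since $\Psi_w=E\{\theta w(Z)\}-Ew(Z)$, (S.13) gives
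$$EU=\Psi_w+I(\hat\psi,\mu-L)+O(e^{-cm}).$$
Expand $(\mu_J-L)'$ in the $B_l$. Let $h_1$ be the integral from zero of the terms supported in $[0,\tau]$, and let $h_2=\mu_J-L-h_1$. By (S.17) and the spline facts in Section S1,
$$\|h_1'\|_\infty=O_p(J^2n^{-1/2}).$$
For large $n$, the function $h_2$ is bounded and vanishes on $[0,3\tau/4]$. Thus $\|h_2\|\le Ce^{-\gamma\tau/4}$. Apply (S.19) to $h_1$, and (S.6) to $h_2$ and $\mu-\mu_J$. This gives
$$EU-\Psi_w=O_p(J^{7/2}/n+J^{-r}+e^{-cm})=o_p(n^{-1/2}),$$
because $J^{7/2}/n=O(n^{-8/15})$.

**Normality.** Define
$$U^0=\int_0^1\{w(Z)\phi_{\psi_0}-\phi_{\hat\psi}\}\,dN+\langle\hat\psi,L\rangle-w(Z).$$
For every $\psi$, (S.8) gives
$$\Big|S(H^{L,\psi})-\int_0^1\phi_\psi\,dN\Big|\le\int_0^1|H^{L,\psi}-\phi_\psi|\,dN+\|\psi\|v(T_K)N(1).$$
By (S.2), (S.5) and (S.7), $E(U-U^0)^2\le Cm^{-2}\to0$.

Since $|U^0|\le C\{1+N(1)\}$, the fourth moment of $U^0$ is bounded. Conditioning on $\mathcal F_0$ gives
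$$\operatorname{var}(U^0)\ge E\Big[\theta\int_0^1\{w(Z)\phi_{\psi_0}-\phi_{\hat\psi}\}^2d\mu\Big]\ge c\operatorname{var}\{w(Z)\}\int_0^1\phi_{\psi_0}^2dt.$$
This is bounded away from zero, because $\phi_{\psi_0}\ge c$ on $[0,\tau/4]$, the density of $Z$ is bounded below, and $w$ is not constant.

Lyapunov's theorem and Chebyshev's inequality now give asymptotic normality of the sample mean of $U^0$ and consistency of its sample variance, uniformly in the conditioning data. The bound on $E(U-U^0)^2$ transfers both conclusions to $U$. Together with the bias bound, this proves the theorem. ∎

### S6. Proof of Theorem 4

**Pseudo-counts.** Apply Lemma 1 to (2.5) with $\sigma=t$. Here $f(s)=1\{t<s\le\bar t\}$, so C3′ gives
$$[f]_q^q\le E_0\int_0^{\bar t-t}e^{mu/2}du\le2/m,\qquad q=2,4.$$
Consequently $x=0$ on $[0,t]$, and
$$[x]_2\le Cm^{-1/2},\qquad\big|\sup|x|/v\big|_4\le C.$$
Since $|G_j|\le v(T_j)$, the variable $H^*=\max_j|H_j|/v(T_j)$ satisfies $|H^*|_4\le C$.

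Write $E_Z=E(\cdot\mid Z)$. The bound $|\tilde N(t)|\le H^*N(1)$ and C1 prove the first part of (3.1). Hölder's inequality and (S.5) give $E_Z\{|H_K|N(1)\}\le Ce^{-cm}$. By C2′, therefore,
$$E_Z\{\tilde N(t)-N(t)\}=E_Z\int_0^1(H-\phi)\,dN+O(e^{-cm})=\kappa^{-1}E_Z\int_0^1\dot x_1a_1\,ds+O(e^{-cm}).$$

Each $x_l$ is bounded, adapted and absolutely continuous, and the martingales in C2′ are square integrable. Integration by parts gives
$$E_Z\int_0^1\dot x_la_l\,ds=E_Z\{x_l(1)a_l(1)\}-E_Z\int_0^1x_la_{l+1}\,ds,\qquad1\le l\le k.$$
Each boundary term is $O\{v(1)\}=O(e^{-cm})$. Substituting $x_l=\dot x_{l+1}/\kappa$ for $l<k$, and recalling that $k=r-1$, we obtain
$$|E_Z\{\tilde N(t)-N(t)\}|\le\kappa^{1-r}E_Z\int_t^1|x_ka_r|\,ds+Ce^{-cm}.$$
By the Cauchy–Schwarz inequality, the last expectation is at most
$$Cm^{-1/2}\Big(\int_t^1v^2ds\Big)^{1/2}\le C/m.$$
This proves (3.1).

**Upper bound.** Apply (S.15) with $\zeta^*=\beta_0+\log\Lambda_0(\tau)$ and $\delta=Cm^{-r}$.

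**Lower bound.** The laws used for the sampling term in Section S4 belong to $\mathcal P_m'$. They give the term $n^{-2r/(2r+1)}$.

For the other term, let $Z$ and $\Phi\in(0,1)$ be independent, uniform and $\mathcal F_0$-measurable. Place the visits at the points $(j+\Phi)/m\le1$, $j=0,1,\dots$. Then C3′ holds. Let $\lambda=e^{\eta(Z_1-1/2)}$. Given $\mathcal F_0$, let $N$ be Poisson with mean function
$$\Xi(t)=t+2(\lambda-1)\,t\sin^2\{\pi(mt-\Phi)\}.$$
For $0\le\eta\le cm^{-r}$ with $c$ small, we have $|\Xi'-1|\le1/2$ and $|\Xi^{(l)}|\le1$ for $2\le l\le r$. Thus C2′ holds with $a_l=\Xi^{(l)}$. Averaging over $\Phi$ gives $E\{N(t)\mid Z\}=\lambda t$. Hence C1 holds with $\Lambda_0(t)=t$ and $\beta_0(z)=\eta(z_1-1/2)$.

At every visit, $\Xi(T_j)=T_j$. The law of the observed data therefore does not depend on $\eta$. The choices $\eta=0$ and $\eta=cm^{-r}$ cannot be distinguished, and their regression functions are at squared distance $c^2m^{-2r}/12$. This completes the proof. ∎
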